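\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bg}{\bm{g}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{On the Limits of EM for truncated mixtures of Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Following a question of Nagarajan and Panageas \cite{NP20}, we ask which truncations allow the population Expectation-Maximization (EM) algorithm to converge globally on balanced Gaussian mixtures with known covariance. For $k\ge3$ components we show that no truncation does, in any dimension. For two components with unknown center, no convex set other than $\R^d$ does. The failure is typical even when almost no data is lost. For \emph{every} mixture observed in a large cube, EM started from uniformly random points of the cube never does appreciably better than a single Gaussian, with probability tending to one as the cube grows. For two components with means $\pm\mu$ in dimension $d\ge2$, we show that rotation invariance is the only symmetry of the truncation that guarantees global convergence. Every group that is not transitive on lines preserves a set of mass $1-\varepsilon$ with a spurious attractor, and for every non-Euclidean norm it is enough to delete one shell. Finally, we show that rotation invariant truncations can have more than three fixed points, contrary to a lemma of \cite{NP20}, and we prove that EM converges globally for them nevertheless.
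\end{abstract}

\section{Introduction}

Expectation-Maximization (EM) \cite{DLR77} is the standard method for fitting a mixture by maximum likelihood. Starting from a guess of the parameters, it repeats two steps:
\begin{itemize}
\item (Expectation) Divide each observation among the components according to its posterior.
\item (Maximization) Refit the parameters to the divided data.
\end{itemize}
The likelihood never decreases along the way, but it is not concave, so the iterates need not reach its maximum. We study the population version of EM, in which sample averages are replaced by expectations.

For balanced Gaussian mixtures with a known common covariance, the answer depends on the number of components. For \textbf{two} components, \cite{BWY17} proved local convergence and \cite{DTZ17,XHM16} proved \textbf{global} convergence. The result of \cite{XHM16} covers both the \textbf{symmetric} model, where the means are $\pm\mu$, and the model with two \textbf{free} means. For \textbf{three or more} components, \cite{JZBWJ16} constructed bad local maxima. Recently, \cite{BB26} showed that on the line these disappear if the weights are estimated too.

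Data is \textbf{truncated} when a draw is recorded only if it falls in a known set $S$. A single Gaussian can be learned efficiently from such data \cite{DGTZ18}, and EM has long been applied to mixtures truncated to intervals and boxes \cite{MJ88,LS12}. Nagarajan and Panageas \cite{NP20} gave convergence guarantees in the symmetric model. For $d=1$ they proved global convergence for every $S$. For $d>1$ they proved it assuming that $-\mu,0,\mu$ are the only fixed points, and they proposed rotation invariance of $S$ as a sufficient condition. They also found an additional fixed point numerically for a rectangle, without showing that it attracts. A gradient variant was later shown to converge globally for $d=1$ and locally for $d>1$ \cite{NPPVY23}.

This leaves three questions. The first is posed in \cite[Section 7]{NP20}: for which $S$ does EM converge globally with $k\ge3$ components? The second is whether the symmetry of the means, which is not needed without truncation, can be dropped. The third is whether rotation invariance can be weakened. We answer all three.

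\subsection{Our results and techniques}

Throughout, the weights are equal and known, and a linear change of variables makes the covariance the identity. As in \cite{NP20}, $S$ may be a function with values in $[0,1]$, giving the probability that a draw is recorded. We say that $S$ has \emph{blind spots} if a draw from $\mathcal N(b,I)$ is recorded with arbitrarily small probability for suitable $b$. Every convex set other than $\R^d$ has blind spots, since it lies in a halfspace. A \emph{trap} is a nonempty open set of parameters which EM never leaves and whose closure contains no permutation of the true means. In the first two theorems, $\bg=(g_1,\dots,g_k)$ is any fixed random vector in $(\R^d)^k$ that has a density.

\begin{theorem}[Free means]\label{thm:free}
Let $d\ge1$ and let $S$ be any truncation function on $\R^d$.
\begin{enumerate}
\item For every $k\ge3$ there are $k$ distinct true means for which EM has a trap.
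\item Suppose $S$ has blind spots, and let $k\ge2$ and $\varepsilon>0$. There are $k$ distinct true means such that, for all large $\sigma$, EM started at $\sigma\bg$ enters a trap in one step with probability at least $1-\varepsilon$.
\end{enumerate}
\end{theorem}

For $S=\R^d$ and $k=2$, EM recovers the true means whenever the initial means satisfy $(\lambda_1-\lambda_2)\cdot(\mu_1-\mu_2)\ne0$ \cite[Corollary 2]{XHM16}. So \emph{a convex set gives global convergence for all pairs of free means if and only if it is $\R^d$}. In particular, the one-dimensional theorem of \cite{NP20} fails for every half-line once the center is unknown.

The true means in part 2 are close to each other. When the truncation is light, every choice of means is bad.

\begin{theorem}[Light truncation]\label{thm:light}
Fix $d\ge1$, $k\ge2$, $\varepsilon>0$ and arbitrary true means. Let $K^*$ be the Kullback--Leibler divergence from the untruncated mixture to the closest single Gaussian $\mathcal N(b,I)$. There is a constant $C$ with the following property. Let $S\ne\R^d$ be a convex set whose complement is at distance $R\ge C$ from the origin, and let $\sigma\ge C\sqrt{\log R}$. With probability at least $1-\varepsilon$, EM started at $\sigma\bg$ enters in one step a trap on which the divergence from the true to the fitted truncated mixture is at least $K^*-\varepsilon$.
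\end{theorem}

The number $K^*$ is positive unless all means coincide, and it grows quadratically with their separation. The fraction of data lost is only $e^{-\Omega(R^2)}$. The theorem covers $S=[-R,R]^d$ with initial means drawn uniformly from $S$. It also covers initial means within distance $\log R$ of the data, far from the boundary of $S$. For $k=2$ and no truncation, the same initializations succeed almost surely.

We turn to the symmetric model. A \emph{spurious attractor} is an attracting fixed point other than $\pm\mu$.

\begin{theorem}[Symmetric means]\label{thm:sym}
Let $d\ge2$ and $\varepsilon>0$.
\begin{enumerate}
\item If $S$ is rotation invariant and $\lambda_0\cdot\mu\ne0$, then EM started at $\lambda_0$ converges to $\sgn(\lambda_0\cdot\mu)\mu$.
\item Let $N$ be a norm that is not a multiple of the Euclidean norm. There are $\mu$ and $0<t_1<t_2$ such that EM has a spurious attractor for $S=\{x:N(x)\notin(t_1,t_2)\}$.
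\item Let $G$ be a closed subgroup of $O(d)$ that contains $-I$ and is not transitive on the unit sphere. There are $\mu$ and a $G$-invariant set $S$, of mass at least $1-\varepsilon$ under the true mixture, for which EM has a spurious attractor.
\end{enumerate}
The attractors in parts 2 and 3 are nondegenerate local maxima of the likelihood. Their truncated mixtures are at total variation distance at least $1-\varepsilon$ from the true one.
\end{theorem}

\begin{remark}
Symmetric EM depends only on the even part of $S$, so assuming $-I\in G$ loses nothing. Invariance under a transitive group is rotation invariance. Hence parts 1 and 3 classify all groups, and parts 1 and 2 classify all norms. The conclusion of part 1 is claimed, almost surely, in \cite{NP20} through their Lemma 5.3, which asserts that rotation invariance leaves exactly three fixed points. That lemma is false for every $\mu\neq0$ (Section \ref{sec:more}), so part 1 needs a different proof.
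\end{remark}

To place these results, note that the bad maxima of \cite{JZBWJ16} need three components, and that their construction needs data from distant clusters, which a bounded $S$ does not provide. We use their configuration only when $S$ has no blind spots. Our other traps for free means are regions where one component explains all the data. Without truncation, EM for two Gaussians leaves such regions \cite{XHM16,ZPT19}. In Theorem \ref{thm:free}(1) and Theorem \ref{thm:sym}(2,3) we prove failure on an open set of initializations, and we do not claim that it is likely.

\paragraph{Technical Overview}
After truncation, the weight of a component is proportional to its survival probability, and so depends on its mean. If one component receives almost all the data, the maximization step lowers the weights of the others by moving them into a blind spot. To return, they would have to regain weight before explaining any data. We show that this costs a constant in likelihood. If there are no blind spots, we put a true mean where the survival probability is nearly minimal and fit it with $k-1$ components. None of them can then gain by leaving.

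For rotation invariant $S$, we show that each step turns the iterate towards $\mu$. Arguments of this kind appear in \cite{XHM16} for Gaussians and in \cite{QZC19} for log-concave densities. For the converse, we delete a band that cuts each true component in two. A spherical band cuts it into an inner and an outer half, which no hyperplane through the origin separates. A band that is not spherical leaves halves that such a hyperplane does separate, and we position the band so that this wrong clustering reproduces itself.

\section{Background}

\subsection{Truncated Mixture Model}
We write $|x|$ for the Euclidean norm, $\BB(x,t)$ for a closed ball and $\phi_b$ for the density of $\mathcal N(b,I)$. Put $\phi=\phi_0$ and note that $\phi_b\le1$. A truncation function is a measurable $S:\R^d\to[0,1]$ that is not almost everywhere zero. Sets are identified with their indicators. Let
\[
\alpha(b)=\int S\phi_b,\qquad q_b=\frac{S\phi_b}{\alpha(b)} .
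\]
Thus $S$ has blind spots when $\inf\alpha=0$. For $\bl=(\lambda_1,\dots,\lambda_k)$, the truncated mixture is
\[
p_{\bl}=\frac{S\sum_j\phi_{\lambda_j}}{Z(\bl)}=\sum_jw_j(\bl)q_{\lambda_j},\qquad Z(\bl)=\sum_j\alpha(\lambda_j),\qquad w_j(\bl)=\frac{\alpha(\lambda_j)}{Z(\bl)} .
\]
The true density is $p=p_{\bmu}$. Maximizing the likelihood means minimizing $K(\bl)=\KL(p\,\|\,p_{\bl})$.

\subsection{EM Algorithm}
The expectation step at $\bl$ computes the posteriors $r_j=\phi_{\lambda_j}/\sum_i\phi_{\lambda_i}$. We write $\pi_j(\bl)=\int pr_j$. To describe the maximization step we use the divergence form of EM \cite{NH98}. Let $\Psi(s,t)=s\log(s/t)-s+t$, with $\Psi(0,t)=t$ and $\Psi(s,0)=\infty$ for $s>0$. This function is nonnegative and lower semicontinuous on $[0,\infty)^2$, and it vanishes only when $s=t$. Define
\begin{align}
D(\bl,\bl')&=\sum_j\int\Psi\big(pr_j,\;w_j(\bl')q_{\lambda_j'}\big)\label{eq:D}\\
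&=c(\bl)+\log Z(\bl')+\frac12\sum_j\int pr_j\,|x-\lambda_j'|^2,\label{eq:D2}
\end{align}
where $r_j$ is computed at $\bl$ and $c(\bl)$ does not depend on $\bl'$. An \emph{EM step} moves from $\bl$ to a minimizer of $D(\bl,\cdot)$, with ties broken arbitrarily. A \emph{generalized step} moves to any $\bl'$ with $D(\bl,\bl')\le D(\bl,\bl)$. By the log-sum inequality,
\begin{equation}\label{eq:mono}
K(\bl')\le D(\bl,\bl'),\qquad K(\bl)=D(\bl,\bl).
\end{equation}
In the symmetric model, $\bmu$, $\bl$ and $\bl'$ are restricted to the form $(\lambda,-\lambda)$. The EM step is then the update rule of \cite{NP20}.

\begin{definition}[Trap]
A trap is a nonempty open subset of $(\R^d)^k$ that is preserved by all generalized steps and whose closure contains no permutation of $\bmu$.
\end{definition}

\begin{remark}[Imputing the lost draws]
The version of EM in \cite{MJ88,LS12} also treats the lost draws as latent. With known weights and covariance, it maximizes $\sum_j\int\big(pr_j+(1-S)\phi_{\lambda_j}/Z(\bl)\big)\log\phi_{\lambda_j'}$. This is a generalized step, because
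\[
\frac1{Z(\bl)}\sum_j\int(1-S)\phi_{\lambda_j}\log\frac{\phi_{\lambda'_j}}{\phi_{\lambda_j}}\le1-\frac{Z(\bl')}{Z(\bl)}\le\log\frac{Z(\bl)}{Z(\bl')}.
\]
So that algorithm cannot leave our traps either. Our bounds on the probability of entering a trap concern the EM step.
\end{remark}

\section{Properties of the EM Update Rule}

Let $A(b)=\log\int e^{b\cdot x}S\phi=\log\alpha(b)+|b|^2/2$. Its gradient and Hessian are the mean and covariance of $q_b$, so $A$ is strictly convex. By the mean value parametrization of exponential families \cite[Theorem 3.6]{B86}, $\nabla A$ is a diffeomorphism from $\R^d$ onto the interior $\mathcal C$ of the convex hull of the support of $S\phi\,dx$.

It follows that EM steps exist. Indeed, put $m_j=\pi_j^{-1}\int pr_jx\in\mathcal C$. Up to a constant, $D(\bl,\bl')$ equals $\sum_j\pi_j\big(A(\lambda'_j)-\lambda_j'\cdot m_j-\log w_j(\bl')\big)$, which tends to infinity with $\bl'$.

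In the symmetric model, replacing $S(x)$ by $(S(x)+S(-x))/2$ changes neither $K$ nor the update, so there we take $S$ even. Write $\EE_b$ for expectation under $q_b$, and set
\[
B(\lambda)=\EE_\mu\log\cosh(\lambda\cdot x),\qquad L=B-A .
\]
The mixture with means $\pm\lambda$ is $p_\lambda=S\phi\cosh(\lambda\cdot x)e^{-A(\lambda)}$, so $L$ is the log-likelihood up to a constant. Even functions have the same expectation under $p_\lambda$ and $q_\lambda$. Hence
\begin{equation}\label{eq:grad}
\nabla L(\lambda)=\EE_\mu[x\tanh(\lambda\cdot x)]-\EE_\lambda[x\tanh(\lambda\cdot x)].
\end{equation}

\begin{lemma}[The symmetric update]\label{lem:update}
The symmetric EM map is $M=(\nabla A)^{-1}\circ\nabla B$. It is smooth and has bounded range, and its fixed points are the critical points of $L$. All limit points of a trajectory are fixed points with the same value of $L$. A critical point with $\nabla^2L\prec0$ is attracting.
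\end{lemma}
\begin{proof}
By \eqref{eq:D2}, the step minimizes $A(\lambda')-\lambda'\cdot\nabla B(\lambda)$. For every unit vector $e$ we have $e\cdot\nabla B\le\EE_\mu|e\cdot x|$, which is strictly less than the supremum of $e\cdot x$ over $\mathcal C$. So the range of $\nabla B$ has compact closure in $\mathcal C$, and the claims about $M$ follow. By strict convexity and \eqref{eq:mono}, $L(M(\lambda))>L(\lambda)$ unless $M(\lambda)=\lambda$. Together with continuity, this gives the claim about limit points. At a fixed point, the Jacobian of $M$ is $(\nabla^2A)^{-1}\nabla^2B$. Its eigenvalues lie in $[0,1)$ when $0\preceq\nabla^2B\prec\nabla^2A$.
\end{proof}

\section{Truncations with Blind Spots}\label{sec:blind}

In this section we prove Theorem \ref{thm:free}(2) and Theorem \ref{thm:light} together. We consider a sequence of instances $(S_n,\bmu^n)$, with $d$ and $k\ge2$ fixed, in one of two regimes:
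\begin{itemize}
\item[(I)] $S_n=S$ is fixed and $\mu_j^n\to0$ for all $j$. We put $S_\infty=S$ and $a=0$.
\item[(II)] $\bmu^n=\bmu$ is fixed and $S_n\to1$ pointwise. We put $S_\infty=1$ and $a=\frac1k\sum_j\mu_j$.
\end{itemize}
An index $n$ or $\infty$ shows which instance a quantity belongs to. We omit it from $w_j$ and $\pi_j$. In both regimes the true densities satisfy $p_n\to p_\infty$ pointwise and $p_n\le Ce^{-|x|^2/4}$. Let
\[
K^*=\min_b\KL(p_\infty\|q_b^\infty)=\KL(p_\infty\|q_a^\infty).
\]
This is zero in regime (I), and it is the constant of Theorem \ref{thm:light} in regime (II). The cost of wasting weight is expressed by the following inequality, valid for all $b$ and $0<w\le1$:
\begin{equation}\label{eq:penalty}
\int\Psi(p_\infty,wq_b^\infty)=\KL(p_\infty\|q^\infty_b)+w-1-\log w\;\ge\;K^*+(w-1-\log w).
\end{equation}

We first show that a component whose mean escapes explains no data, even after renormalization.

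\begin{lemma}[Limits of components]\label{lem:escape}
If $b_n\to b$, then $q^n_{b_n}\to q_b^\infty$ pointwise. If $|b_n|\to\infty$ and $b_n/|b_n|\to u$, then $q_{b_n}^n\to0$ almost everywhere.
\end{lemma}
\begin{proof}
The first claim follows from dominated convergence. For the second, note that $q^n_{b_n}(x)=0$ wherever $S_\infty(x)=0$. For almost every other $x$, the value $u\cdot x$ is below the essential supremum of $u\cdot y$ on $\{S_\infty>0\}$. So there are $\delta>0$ and a bounded set $E$ with $\int_ES_\infty>0$ on which $u\cdot(y-x)\ge2\delta$. For large $n$,
\[
\frac{\alpha_n(b_n)}{\phi_{b_n}(x)}\ge e^{\delta|b_n|}\int_ES_n(y)e^{(|x|^2-|y|^2)/2}\,dy\longrightarrow\infty.\qedhere
\]
\end{proof}

The next lemma says that a component with most of the weight receives all the data, and that a component with all the data receives all the weight.

\begin{lemma}[Dominance persists]\label{lem:dom}
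Let $\bl^n$ and $\bl'^n$ be sequences of parameters.
\begin{enumerate}
\item[(a)] If $w_1(\bl^n)\ge3/4$ and $\limsup K_n(\bl^n)\le K^*$, then $\pi_1(\bl^n)\to1$ and $K_n(\bl^n)\to K^*$.
\item[(b)] If $\pi_1(\bl^n)\to1$ and $\limsup D_n(\bl^n,\bl'^n)\le K^*$, then $w_1(\bl'^n)\to1$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to prove the conclusions along a subsequence of any given subsequence. So we may assume that all weights converge and that each mean falls under one of the two cases of Lemma \ref{lem:escape}.

(a) Let $J$ be the set of $j$ for which $\lambda^n_j$ has a finite limit $\lambda_j$ and the limiting weight $w_j$ is positive. The fitted densities converge almost everywhere to $q=\sum_{j\in J}w_jq^\infty_{\lambda_j}$. By Fatou's lemma,
\begin{equation}\label{eq:fatou}
\int\Psi(p_\infty,q)\le\liminf K_n(\bl^n)\le K^*.
\end{equation}
In particular $J$ is nonempty. We claim that $J=\{1\}$.

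In regime (II), $\alpha_n\to1$ uniformly on bounded sets. For $j\ge2$ we have $\alpha_n(\lambda_j^n)\le\alpha_n(\lambda_1^n)/3\le1/3$, so $\lambda^n_j$ escapes and $j\notin J$.

In regime (I), \eqref{eq:fatou} gives $q=q_0$ almost everywhere. Thus $\phi/\alpha(0)=\sum_{j\in J}w_j\phi_{\lambda_j}/\alpha(\lambda_j)$ on a set of positive measure, and by analyticity everywhere. Gaussians with distinct means are linearly independent, so $\lambda_j=0$ for $j\in J$ and $\sum_{j\in J}w_j=1$. Hence $1\in J$. All weights in $J$ are equal, because the means have the same limit. Since $w_1\ge3/4$, the claim follows.

Consequently $r_1\to1$ almost everywhere on $\{S_\infty>0\}$, and so $\pi_1(\bl^n)\to1$. Combining \eqref{eq:penalty} and \eqref{eq:fatou} gives $K_n(\bl^n)\to K^*$.

(b) We have $p_nr_1\to p_\infty$ in $L^1$, and almost everywhere along a subsequence. Let $w=\lim w_1(\bl'^n)$, and let $q$ be the almost everywhere limit of $q^n_{\lambda_1'^n}$. Keep only the term $j=1$ in \eqref{eq:D}. Fatou's lemma gives $\int\Psi(p_\infty,wq)\le K^*$. So $w>0$ and $q=q_b^\infty$ for some $b$, and \eqref{eq:penalty} forces $w=1$.
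\end{proof}

For $\eta>0$ define the open sets
\begin{align*}
\T_n&=\{\bl:\ w_1(\bl)>3/4,\ K_n(\bl)<K^*+\eta\},\\
\mathcal E_n&=\{\bl:\ \pi_1(\bl)>1-\eta,\ \min\nolimits_{\bl'}D_n(\bl,\bl')<K^*+\eta\}.
\end{align*}

\begin{lemma}[The trap]\label{lem:trap}
For every $\varepsilon>0$ there is $\eta>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item Generalized steps preserve $\T_n$.
\item EM steps map $\mathcal E_n$ into $\T_n$.
\item $K_n\ge K^*-\varepsilon$ on $\T_n$.
\item The closure of $\T_n$ contains no permutation of $\bmu^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 4 holds because $w_j(\bmu^n)\to1/k\le1/2$ for all $j$. Suppose no $\eta$ works for the other items. Then one of them fails along a subsequence of instances with $\eta\to0$. By Lemma \ref{lem:dom}(a), this cannot be item 3. So we have steps $\bl^n\to\bl'^n$ that violate item 1 or item 2. In either case $D_n(\bl^n,\bl'^n)<K^*+\eta$. Also $\pi_1(\bl^n)\to1$, by Lemma \ref{lem:dom}(a) for item 1 and by definition for item 2. Now \eqref{eq:mono} and Lemma \ref{lem:dom}(b) show that $\bl'^n\in\T_n$ eventually, a contradiction.
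\end{proof}

\begin{lemma}[Entering the trap]\label{lem:enter}
Suppose $\alpha_n(b_n)\to0$ and $\sigma_n^2/\log(2+|b_n|)\to\infty$. Fix $\eta>0$ and a value of $\bg$ with $|g_1|<|g_j|$ for all $j\ge2$. Then $\sigma_n\bg\in\mathcal E_n$ for all large $n$.
\end{lemma}
\begin{proof}
Constants may depend on $\bg$. At $\bl=\sigma_n\bg$ we have
\[
\log(\phi_{\lambda_j}/\phi_{\lambda_1})=\sigma_nx\cdot(g_j-g_1)-\sigma_n^2(|g_j|^2-|g_1|^2)/2.
\]
For a small $c>0$, this is at most $-c\sigma_n^2$ when $j\ge2$ and $|x|\le c\sigma_n$. Using $p_n\le Ce^{-|x|^2/4}$ for the remaining $x$, we get
\begin{equation}\label{eq:starve}
\int p_n(1-r_1)(1+|x|^2)\le C'e^{-c'\sigma_n^2}.
\end{equation}
In particular $\pi_1\to1$. Now take $\bl'=(a,b_n,\dots,b_n)$. Since $r_j\le1$,
\begin{align*}
D_n(\bl,\bl')&=\sum_j\int p_nr_j\log\frac{p_nr_jZ_n(\bl')}{S_n\phi_{\lambda_j'}}\\
&\le\KL(p_n\|q_a^n)+\log\Big(1+\frac{(k-1)\alpha_n(b_n)}{\alpha_n(a)}\Big)+\frac12\int p_n(1-r_1)|x-b_n|^2 .
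\end{align*}
The factor $S_n$ cancels in $p_n/q_a^n$, and $|\log(p_n/q_a^n)|\le C(1+|x|)$. So the first term tends to $K^*$ by dominated convergence. The second tends to zero by the choice of $b_n$. The third tends to zero by \eqref{eq:starve} and the choice of $\sigma_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}(2) and Theorem \ref{thm:light}]
Almost surely one of the vectors $g_j$ is strictly shortest. Let $b_n$ and $\sigma_n$ be as in Lemma \ref{lem:enter}. By the last two lemmas, the union of $\T_n$ and its images under relabeling is a trap for large $n$, and $K_n\ge K^*-\varepsilon$ on it. By dominated convergence, EM started at $\sigma_n\bg$ enters this trap in one step with probability tending to one.

For Theorem \ref{thm:free}(2), use regime (I) with distinct means, and choose $b_n$ with $\alpha(b_n)\to0$. The probability tends to one for every sequence $\sigma_n\ge n\sqrt{\log(2+|b_n|)}$, and hence uniformly over such $\sigma_n$. It remains to fix a large $n$.

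If Theorem \ref{thm:light} were false, there would be counterexamples $S_n,\sigma_n$ with $R_n\ge n$ and $\sigma_n\ge n\sqrt{\log R_n}$. These belong to regime (II). A supporting hyperplane at a nearest boundary point gives a unit vector $u_n$ with $S_n\subset\{u_n\cdot x\le R_n\}$. Then $b_n=2R_nu_n$ satisfies the hypotheses of Lemma \ref{lem:enter}, and we reach a contradiction.
\end{proof}

\section{Three or More Components}

In this section we prove Theorem \ref{thm:free}(1). By Section \ref{sec:blind} we may assume that $\alpha_0=\inf\alpha>0$. Then $q_b\le\phi_b/\alpha_0$, every weight is at least $\alpha_0/k$, and $k\alpha_0\le Z\le k$. Define
\[
\kappa=\frac{\alpha_0}{4k}\inf_q\int q\log(1+\phi/k),
\]
where $q$ ranges over probability densities with $q\le\phi/\alpha_0$. All such densities put half their mass in one fixed ball, so $\kappa>0$. Translate the coordinates so that
\begin{equation}\label{eq:low}
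\alpha(0)\le e^\kappa\alpha_0 .
\end{equation}
Fix a unit vector $e$. The true means are $\mu_1=0$ and $\mu_j=(R+j)e$ for $j\ge2$, with $R$ large. Constants in this section do not depend on $R$. Write $p=\theta q_0+(1-\theta)\bar q$, where $\theta=w_1(\bmu)$. Following \cite{JZBWJ16}, we place $k-1$ fitted means near the isolated component and one near the others. The distance from this configuration is
\[
\|\bl\|_R=\max\big(|\lambda_1|,\dots,|\lambda_{k-1}|,|\lambda_k-Re|\big).
\]

We will use one Gaussian estimate. Since $\log(1+z)\le\sqrt z$,
\begin{equation}\label{eq:far}
\int\phi\log\Big(1+\frac{\phi_b}{\phi_a}\Big)\le\exp\Big(\frac{|b-a|^2}8-\frac{|b|^2-|a|^2}4\Big),
\end{equation}
which tends to zero as $|b|\to\infty$, uniformly for bounded $a$. Let $C_R=\int p\log(p/S)$, so that $K=C_R+\log Z-\int p\log\sum_j\phi_{\lambda_j}$. Dropping the interaction between the two groups gives
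\[
U(\bl)=\log Z(\bl)-\theta\int q_0\log\sum_{j<k}\phi_{\lambda_j}-(1-\theta)\int\bar q\log\phi_{\lambda_k}.
\]
Apply \eqref{eq:far} around each true mean, using the subadditivity of $\log(1+z)$. For every fixed $\ell$ we obtain
\begin{equation}\label{eq:KU}
0\le C_R+U-K\le o(1)\quad\text{uniformly on }\{\|\bl\|_R\le\ell\},\text{ as }R\to\infty.
\end{equation}

\begin{lemma}[No component gains by leaving]\label{lem:confine}
There is a constant $\ell$ such that $U(\bl)\le\inf U+\kappa$ implies $\|\bl\|_R<\ell$.
\end{lemma}
\begin{proof}
Each of the three terms of $U$ is bounded below, and $U(0,\dots,0,Re)$ is bounded above. So all three terms are bounded at $\bl$. Hence $\int\bar q\,|x-\lambda_k|^2$ and $\int q_0\min_{j<k}|x-\lambda_j|^2$ are bounded. The densities $q_0$ and $\bar q$ have half their mass within bounded distance of $0$ and $Re$ respectively. So there is a constant $\ell_1$ such that $|\lambda_k-Re|\le\ell_1$, and $|\lambda_i|\le\ell_1$ for some $i<k$.

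Suppose $|\lambda_j|\ge\ell>\ell_1$ for some $j<k$, and move $\lambda_j$ to $0$. By \eqref{eq:low}, $\log Z$ grows by at most $\kappa$. Let $f=\sum_{l<k,\,l\ne j}\phi_{\lambda_l}$, so that $\phi_{\lambda_i}\le f\le k$. The second term of $U$ decreases by
\[
\theta\int q_0\Big[\log\Big(1+\frac\phi f\Big)-\log\Big(1+\frac{\phi_{\lambda_j}}f\Big)\Big]\ge4\kappa-\frac1{\alpha_0}\int\phi\log\Big(1+\frac{\phi_{\lambda_j}}{\phi_{\lambda_i}}\Big).
\]
By \eqref{eq:far}, this is at least $3\kappa$ if $\ell$ is large. So the move takes $U$ below its infimum, a contradiction.
\end{proof}

The maximization step is not a convex problem, so we must also exclude long jumps.

\begin{lemma}[Bounded steps]\label{lem:jump}
There is a constant $\ell'$ such that every generalized step from a point with $\|\bl\|_R\le\ell$ has $\|\bl'\|_R\le\ell'$.
\end{lemma}
\begin{proof}
We have $|x-\lambda_j|^2\le\min_i|x-\lambda_i|^2+2\log(1/r_j)$. Averaging over $j$ gives $\sum_jr_j|x-\lambda_j|^2\le\min_i|x-\lambda_i|^2+2\log k$. Hence $\sum_j\int pr_j|x-\lambda_j|^2$ is bounded. Since $\log Z$ is bounded, \eqref{eq:D2} shows that $\sum_j\int pr_j|x-\lambda'_j|^2$ is bounded too. Therefore $\pi_j|\lambda_j'-\lambda_j|^2$ is bounded. Finally, $\pi_j\ge\frac1k\int p\phi_{\lambda_j}$ is bounded away from zero, because $p$ has mass at least $\alpha_0/(2k)$ within bounded distance of each $\lambda_j$.
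\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}(1)]
Take $R>\ell$ so large that the error in \eqref{eq:KU} is at most $\kappa/2$ on $\{\|\bl\|_R\le\ell'\}$. Let
\[
\T=\{\bl:\ \|\bl\|_R<\ell,\ K(\bl)<C_R+\inf U+\kappa/2\}.
\]
This open set contains every point with $U<\inf U+\kappa/2$, by Lemma \ref{lem:confine} and \eqref{eq:KU}. A generalized step from $\T$ does not increase $K$, and it has $\|\bl'\|_R\le\ell'$ by Lemma \ref{lem:jump}. So $U(\bl')<\inf U+\kappa$, and Lemma \ref{lem:confine} gives $\bl'\in\T$. Each point in the closure of $\T$ has at least $k-1\ge2$ means in $\BB(0,\ell)$, while $\bmu$ has only one. Thus $\T$ is a trap.
\end{proof}

\section{Rotation Invariant Convergence}

From now on we work in the symmetric model with $d\ge2$. In this section $S(x)$ depends only on $|x|$, and we prove Theorem \ref{thm:sym}(1).

\begin{lemma}[Turning towards $\mu$]\label{lem:turn}
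If $\lambda\cdot\mu>0$, then $M(\lambda)=c_1\lambda+c_2\mu$ for some $c_1,c_2>0$.
\end{lemma}
\begin{proof}
Since $A$ is radial and strictly convex, $M(\lambda)$ is a positive multiple of $\nabla B(\lambda)$. Hence it is a positive multiple of $F=\EE_0[x\tanh(\lambda\cdot x)\cosh(\mu\cdot x)]$. By reflection symmetry, $F$ lies in the span of $\lambda$ and $\mu$. If these are parallel, the claim follows from $\lambda\cdot F>0$. Otherwise write $F=c_1\lambda+c_2\mu$.

Write $\mu=a\lambda+be$, where $e\perp\lambda$ is a unit vector and $a,b>0$. Put $V=\lambda\cdot x$ and $W=e\cdot x$. Under $q_0$, the law of $(V,W)$ is invariant under changing the sign of either coordinate. Therefore
\[
c_2b=\EE_0[W\tanh V\cosh(aV+bW)]=\EE_0[W\sinh(bW)\,\tanh V\sinh(aV)]>0 .
\]
Next write $\lambda=a\mu+be$, now with $e\perp\mu$ and $b>0$, and put $V=\mu\cdot x$ and $W=e\cdot x$. In the same way,
\[
c_1b=\tfrac12\,\EE_0\big[W\big(\tanh(aV+bW)-\tanh(aV-bW)\big)\cosh V\big]>0.\qedhere
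\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}(1)]
Since $M$ is odd, assume $\lambda_0\cdot\mu>0$. By Lemma \ref{lem:turn}, the iterates are nonzero and stay in the closed convex cone spanned by $\lambda_0$ and $\mu$. The same lemma shows that every fixed point in this cone has the form $c\mu$ with $c\ge0$.

On this ray we use the correlation argument of \cite{NP20}. For $c\ne1$, the ratio $p_\mu/p_{c\mu}\propto\cosh(\mu\cdot x)/\cosh(c\mu\cdot x)$ is strictly monotone in $|\mu\cdot x|$. Let $f$ be an integrable, strictly increasing function of $|\mu\cdot x|$. By Chebyshev's association inequality, $\EE_\mu f-\EE_{c\mu}f$ is nonzero and has the sign of $1-c$. Taking $f=(\mu\cdot x)\tanh(c\mu\cdot x)$ and using \eqref{eq:grad}, we see that the only fixed points in the cone are $0$ and $\mu$. Since $L(0)<L(\mu)$, Lemma \ref{lem:update} shows that the iterates converge to one of them.

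The Jacobian of $M$ at $0$ is $(\EE_0xx^T)^{-1}\EE_\mu xx^T$. The first factor is scalar, and the second has $\mu$ as an eigenvector. The corresponding eigenvalue of the Jacobian is $\beta=\EE_\mu(\mu\cdot x)^2/\EE_0(\mu\cdot x)^2$, and $\beta>1$ by the case $c=0$ above. Thus $\mu\cdot M(\lambda)=\beta\,\mu\cdot\lambda+o(|\lambda|)$. In the cone $|\lambda|=O(\mu\cdot\lambda)$, so the positive number $\mu\cdot\lambda_t$ increases whenever $\lambda_t$ is near $0$. This excludes convergence to $0$.
\end{proof}

\subsection{Fixed Points Orthogonal to the Mean}\label{sec:more}
The proof of \cite[Lemma 5.3]{NP20} starts from $\lambda\cdot\mu\ge0$, but its last inequality is strict only when $\lambda\cdot\mu>0$. The remaining case does occur.

\begin{lemma}[More than three fixed points]
For every $\mu\ne0$ there is a rotation invariant set $S$ for which a sphere of positive radius in $\mu^\perp$ consists of fixed points.
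\end{lemma}
\begin{proof}
Let $e\perp\mu$ be a unit vector, and let $\omega$ be uniform on the unit sphere. Take $S=\{|x|\le\delta\}\cup\{1\le|x|\le1+\delta'\}$, with $\delta'$ chosen so that the shell has $q_0$-mass $\theta$. As $\delta\to0$,
\[
\frac{\EE_\mu(e\cdot x)^2}{\EE_0(e\cdot x)^2}\longrightarrow\frac{d\,\EE[(e\cdot\omega)^2\cosh(\mu\cdot\omega)]}{1-\theta+\theta\,\EE\cosh(\mu\cdot\omega)} .
\]
The numerator exceeds one, so the ratio exceeds one for small $\theta$ and $\delta$. Then the even function $t\mapsto L(te)$ has positive second derivative at $0$. It tends to $-\infty$ as $t\to\infty$, because $B(te)\le t\,\EE_\mu|e\cdot x|$ and $A(te)/t\to1+\delta'$. So it has a maximizer $t>0$.

The function $L$ is invariant under all orthogonal maps that send $\mu$ to $\pm\mu$. One such map fixes $e$ and negates $e^\perp$. Hence $\nabla L(te)$ is parallel to $e$, and so it vanishes. The same invariance gives the rest of the sphere.
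\end{proof}

\section{On the Necessity of Rotation Invariance}

In this section we prove parts 2 and 3 of Theorem \ref{thm:sym}. We take $\mu=mu$, where $u$ is a fixed unit vector and $m\to\infty$, and we write $x=\mu+y$. The set $S$ is even and depends on $m$. A quantity is \emph{negligible} if it is $O(m^{-C})$ for every $C$. Both constructions use the following lemma, which turns a self-consistent clustering with a margin into an attractor.

\begin{lemma}[Margins give attractors]\label{lem:margin}
Suppose that $\alpha(\mu)\ge e^{-m}$ and that $\lambda^*=\lambda^*(m)$ satisfies:
\begin{enumerate}
\item[(i)] the $q_\mu$-probability that $|\lambda^*\cdot x|\le m^{1/5}$ is negligible;
\item[(ii)] $\nabla A(\lambda^*)-\EE_\mu[x\sgn(\lambda^*\cdot x)]$ is negligible;
\item[(iii)] $\nabla^2A\succeq m^{-C_0}I$ on $\BB(\lambda^*,1)$, for some constant $C_0$.
\end{enumerate}
Then for large $m$, the ball $\BB(\lambda^*,1/m)$ contains an attracting fixed point at which $\nabla^2L\prec0$.
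\end{lemma}
\begin{proof}
Since $q_\mu\le e^m\phi_\mu$, the region $|y|>m/2$ contributes negligibly to the mass and the first two moments of $q_\mu$. Suppose that $|y|\le m/2$, that $|\lambda^*\cdot x|>m^{1/5}$ and that $\lambda\in\BB(\lambda^*,1/m)$. Then $|\lambda\cdot x|\ge m^{1/5}-2$, and $\tanh(\lambda\cdot x)-\sgn(\lambda^*\cdot x)$ is negligible.

By (i) and (ii), it follows that $\nabla L(\lambda^*)$ is negligible. So is $\nabla^2B(\lambda)=\EE_\mu[xx^T(1-\tanh^2(\lambda\cdot x))]$, uniformly on the ball. By (iii), $\nabla^2L\preceq-\frac12m^{-C_0}I$ there. Hence $L$ is smaller on the boundary of the ball than at its center, and it has an interior maximum. Lemma \ref{lem:update} finishes the proof.
\end{proof}

In both constructions, $q_\lambda$ gives negligible mass to $\{|x|\ge m/2\}$ for all $\lambda\in\BB(\lambda^*,1)$. On the other hand, $q_\mu$ gives negligible mass to the complement of this set. So the attractor is spurious and the total variation distance tends to one, as the theorem claims.

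\subsection{Deleting One Shell}
\begin{proof}[Proof of Theorem \ref{thm:sym}(2)]
The function $N(x)/|x|$ is locally Lipschitz and nonconstant on the connected set $\R^d\setminus\{0\}$. So it has a nonzero gradient at some point $u$, which we may take to be a unit vector. Then $N$ is differentiable at $u$, and $\xi=\nabla N(u)$ is not parallel to $u$. Rescale $N$ so that $|\xi|=1$. Let $\zeta\ne0$ be the projection of $\xi$ onto $u^\perp$, and let $s=\sqrt m$. By homogeneity,
\[
h(y):=N(\mu+y)-N(\mu)=\xi\cdot y+o(s)\qquad\text{uniformly for }|y|\le5s .
\]
For $\tau\in[1/2,2]$ let $H_-=\{h\le-s\}$ and $H_+=\{h\ge\tau s\}$. The set $S=\mu+(H_-\cup H_+)$ is the complement of a shell of $N$. All estimates below are uniform in $\tau$.

\emph{The two halves.} Put $z_-=-s\xi$ and $z_+=\tau s\xi$, and fix $\eta\in(0,1]$. The set $H_\pm$ contains a unit ball centered within $o(s)$ of $z_\pm$. If $y\in H_\pm$ and $|y|\le5s$, then $z_\pm\cdot y\ge|z_\pm|^2-o(m)$, and therefore
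\[
|y|^2\ge|z_\pm|^2+|y-z_\pm|^2-o(m).
\]
It follows that $H_\pm$ has standard Gaussian mass $\exp(-|z_\pm|^2/2+o(m))$. A fraction at most $\exp(-\eta^2m/2+o(m))$ of this mass lies outside $\BB(z_\pm,\eta s)$. Since $\eta$ is arbitrary and the Gaussian tail beyond $5s$ contributes negligibly, the conditional mean of $y$ on $H_\pm$ is $z_\pm+o(s)$. The mass of $H_-$ also gives $\alpha(\mu)\ge e^{-m}$.

\emph{Balancing.} Let $\theta_\pm$ be the $q_\mu$-probability that $y\in H_\pm$. Define
\[
v=\EE_\mu\big[x\,(\mathbf 1_{H_+}(y)-\mathbf 1_{H_-}(y))\big]=(\theta_+-\theta_-)\mu+\beta s\xi+o(s),\qquad\beta=\tau\theta_++\theta_-\in[1/2,2].
\]
We have $\theta_+\to1$ for $\tau=1/2$ and $\theta_+\to0$ for $\tau=2$. Level sets of $N$ are null, so $v$ is continuous in $\tau$. We can therefore choose $\tau$ such that $v\cdot\mu=0$. Projecting onto $u^\perp$ then gives $v=\beta s\zeta+o(s)$. Set $\lambda^*=v$.

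\emph{The margin.} Take $\eta=|\zeta|/4$. Note that $v\cdot x=v\cdot y$ and $\zeta\cdot\xi=|\zeta|^2$. For $y\in\BB(z_\pm,\eta s)$ we get
\[
\pm v\cdot x\ge\beta m\big(|\zeta|^2/2-\eta|\zeta|\big)-o(m)\ge m|\zeta|^2/8-o(m).
\]
This proves (i), and it shows that $\EE_\mu[x\sgn(\lambda^*\cdot x)]-v$ is negligible.

Finally, $S$ contains a ball of radius $\Omega(m)$ about the origin, while $|\lambda^*|=O(\sqrt m)$. So for $\lambda\in\BB(\lambda^*,1)$, the law $q_\lambda$ is $\mathcal N(\lambda,I)$ conditioned on an event whose complement has negligible probability. Hence $\nabla A(\lambda)-\lambda$ and $\nabla^2A(\lambda)-I$ are negligible, as is the $q_\lambda$-mass of $\{|x|\ge m/2\}$. This gives (ii) and (iii), and Lemma \ref{lem:margin} applies.
\end{proof}

\subsection{Deleting Almost Nothing}
For groups we can cut along a cone, which lets the band be very narrow. We then recover the margin by making $\lambda^*$ long, using a small ball about the origin.

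\begin{proof}[Proof of Theorem \ref{thm:sym}(3)]
Take two orbits of $G$ on the unit sphere. They are disjoint compact sets, so some polynomial is negative on one and positive on the other. Averaging it over $G$ gives a $G$-invariant polynomial $P$ that is nonconstant on the sphere. Let $\psi(x)=P(x/|x|)$. Its level sets are null, because it is analytic and nonconstant. Choose a unit vector $u$ with $\xi=\nabla\psi(u)\ne0$. After an affine change of $P$ we have $\psi(u)=0$ and $|\xi|=1$. By homogeneity, $\xi\perp u$.

We let $\tilde O$ hide powers of $\log m$. The event $|y|>\log m$ has negligible Gaussian probability. Outside it,
\begin{equation}\label{eq:flat}
m\psi(\mu+y)=\xi\cdot y+\tilde O(1/m).
\end{equation}
Let $\delta=m^{-1/4}$ and $\chi(z)=\sgn(z)\mathbf 1\{|z|\ge\delta\}$. For $|\tau|\le\delta/4$ and $\rho\in[1/2,1]$, define
\[
H=\{x:\ |x|\ge m/2,\ |m\psi(x)-\tau|\ge\delta\},\qquad S=H\cup\BB(0,\rho).
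\]
The set $S$ is $G$-invariant, and hence even. By \eqref{eq:flat}, $H$ has mass $1-O(\delta)$ under $\mathcal N(\pm\mu,I)$. The ball has negligible mass under these laws. It remains to choose $\tau$ and $\rho$.

\emph{Balancing.} Let $\tilde v=\int_Hx\,\chi(m\psi(x)-\tau)\phi_\mu(x)\,dx$, which is continuous in $\tau$. By \eqref{eq:flat}, the values $\chi(m\psi(x)-\tau)$ and $\chi(\xi\cdot y-\tau)$ differ with probability $\tilde O(1/m)$. Let $\gamma$ be a standard normal variable, with distribution function $\Phi$. Then
\begin{align*}
u\cdot\tilde v&=m\big(\Phi(-\delta-\tau)-\Phi(-\delta+\tau)\big)+\tilde O(1),\\
\tilde v-(u\cdot\tilde v)u&=\EE[\gamma\,\chi(\gamma-\tau)]\,\xi+\tilde O(1/m).
\end{align*}
At $\tau=\pm\delta/4$ the first expression is $\mp\Theta(m^{3/4})$. So we can choose $\tau$ such that $\tilde v\perp\mu$. Put $v=\tilde v/\int_H\phi_\mu$ and $e=v/|v|$. The second expression gives
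\[
|v|\to\EE|\gamma|=\sqrt{2/\pi}\in(1/2,1),\qquad e=\xi+\tilde O(1/m).
\]
Set $\lambda^*=\sqrt m\,e$. None of these choices depends on $\rho$.

\emph{The margin.} For $x\in H$ with $|y|\le\log m$, we have $e\cdot x=e\cdot y=m\psi(x)+\tilde O(1/m)$. This number has sign $\chi(m\psi(x)-\tau)$ and absolute value at least $\delta/2$. Hence $|\lambda^*\cdot x|\ge m^{1/4}/2$. This proves (i), and it shows that $\EE_\mu[x\sgn(\lambda^*\cdot x)]-v$ is negligible.

\emph{The inner ball.} Let $Q_\lambda$ be $\mathcal N(\lambda,I)$ conditioned on $\BB(0,\rho)$. By symmetry, the mean of $Q_{\lambda^*}$ is $b(\rho)e$ for a continuous function $b$. Clearly $b(1/2)\le1/2$. Also $b(1)\to1$, because for $\rho=1$ the law $Q_{\lambda^*}$ concentrates at $e$. So we can choose $\rho$ such that the mean is exactly $v$.

For $\lambda\in\BB(\lambda^*,1)$ we have
\[
\int_{\BB(0,\rho)}e^{\lambda\cdot x}\phi\ge\int_{\BB(0,1/2)}\phi,\qquad\int_{|x|\ge m/2}(1+|x|^2)e^{\lambda\cdot x}\phi\le e^{-\Omega(m^2)}.
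\]
So $q_\lambda$ gives negligible mass to $H$, and its first two moments differ negligibly from those of $Q_\lambda$. This proves (ii).

For (iii), note that $\BB(0,\rho)$ contains a ball of radius $m^{-1/2}$ on which $\lambda\cdot x\ge\rho|\lambda|-O(1)$. Hence the density of $Q_\lambda$ is $O(m^{d/2})$. Since the support is bounded, the same bound holds for each one-dimensional marginal. Each marginal therefore has variance $\Omega(m^{-d})$. Thus (iii) holds with $C_0=d+1$, and Lemma \ref{lem:margin} applies.
\end{proof}

\section{Conclusion}
We showed that the global convergence results of \cite{NP20} cannot be extended in three directions. With three or more components, no truncation gives global convergence for all true means. With two free means, no proper convex truncation does. With symmetric means in dimension $d\ge2$, rotation invariance is sufficient and no smaller symmetry is. Some questions remain:
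\begin{itemize}
\item Two free means: among the truncations without blind spots, which ones give global convergence?
\item Estimated weights: the traps of Section \ref{sec:blind} rely on the weights being fixed. Does estimating them, as in \cite{BB26}, restore global convergence for two Gaussians truncated to a large box in $\R^d$?
\item Failure probability: for a given group $G$, how likely can a $G$-invariant truncation make it that a Gaussian initialization fails?
\end{itemize}

\end{document}
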